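# Minimax Rates for Statistical Optimal Transport via Kernel Mean Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical optimal transport (OT) asks for a transport plan between two distributions that are seen only through samples. Nath and Jawanpuria relaxed the marginal constraints using the maximum mean discrepancy (MMD). They bounded the error in the regularized objective by a dimension-free $O(N^{-1/2})$, where $N$ is the smaller sample size. We sharpen this bound and then remove the regularization from the target.

For penalties $\Lambda\,\mathrm{MMD}^q$ with $1\le q\le2$, the minimax error of the objective is of order $\min\{1,\Lambda^{1/(2q)}N^{-1/2}+\Lambda N^{-q/2}\}$, with no logarithmic gap. The learned plan has excess risk $O(\Lambda N^{-q/2})$. These upper bounds hold for every known bounded cost. For costs in the unit ball of the tensor product RKHS, the unregularized problem has dimension-free minimax rate $(\log N)^{-1/2}$. This rate is attained by finite convex programs, and it extends to an out-of-sample transport rule.

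## 1 Introduction

Optimal transport is widely used in machine learning to compare and align distributions. Given two marginals and a cost, it selects the coupling of least expected cost. In applications the marginals are replaced by samples, and the resulting error decays slowly in high dimension. For the squared Euclidean cost in dimension $d>4$, no estimator improves on $N^{-2/d}$ by more than logarithmic factors [10, 14].

Kernel mean embeddings, in contrast, can be estimated at rate $N^{-1/2}$ in every dimension. Nath and Jawanpuria [13] therefore proposed to match the marginals only approximately, in MMD. Their main result [13, Theorem 2] bounds the difference between the sample and population values of the penalized problem by $O(N^{-1/2})$. Manupriya, Nath and Jawanpuria [11] obtained the same rate for MMD-regularized unbalanced OT. These results leave two questions open:

- The arguments give an error linear in the penalty weight $\Lambda$, which must be large if the marginals are to be respected. What is the correct joint dependence on $\Lambda$ and $N$?
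- The bounds are relative to the regularized problem. The dependence on the accuracy $\epsilon$ relative to Kantorovich's problem is left unspecified [13, footnote 1]. How many samples are needed to recover an $\epsilon$-optimal plan?

We answer both, with matching upper and lower bounds.

1. For squared penalties, the bound $\Lambda/\sqrt N$ improves to $\Lambda^{1/4}/\sqrt N+\Lambda/N$. The excess risk of the learned plan improves from $\Lambda/\sqrt N$ to $\Lambda/N$. The cost only has to be known and bounded, and the kernels need not be characteristic (Theorem 1).
2. No estimator does better, even with characteristic kernels and a cost in the RKHS (Theorem 2). Uniformly consistent estimation with squared penalties is thus possible exactly when $\Lambda=o(N)$. The earlier bound needs $\Lambda=o(\sqrt N)$.
3. For costs in the RKHS unit ball, $\exp(\Theta(\epsilon^{-2}))$ samples are necessary and sufficient to recover, to accuracy $\epsilon$, the embedding of an $\epsilon$-optimal coupling of the true marginals. The constants are universal and the marginals are arbitrary (Theorems 3 and 4).

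The proof of the third result also yields an out-of-sample transport rule (Theorem 5). It further closes the $\sqrt{\log\log n}$ gap in Vasan's bounds [17] for the subspace robust Wasserstein distance (Theorem 6).

## 2 Background on OT and Kernel Embeddings

### Optimal transport

Let $\mathcal X,\mathcal Y$ be Polish spaces with Borel probability measures $p_s,p_t$. A *plan* is any probability measure $\pi$ on $\mathcal X\times\mathcal Y$, and $\pi_1,\pi_2$ denote its marginals. The plans with marginals $p_s,p_t$ are the *couplings* $\Pi(p_s,p_t)$. Kantorovich's problem is
$$\mathrm{OT}(p_s,p_t)=\inf_{\pi\in\Pi(p_s,p_t)}\int c\,d\pi. \tag{1}$$

**Statistical OT.** We observe independent samples $x_1,\dots,x_m\sim p_s$ and $y_1,\dots,y_n\sim p_t$, with empirical measures $\hat p_s,\hat p_t$. Throughout, $N=\min(m,n)$.

### Kernel mean embeddings

Let $k$ be a bounded continuous kernel with feature map $\phi$ and reproducing kernel Hilbert space (RKHS) $\mathcal H$. Then
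$$\mathrm{MMD}_k(p,p')=\Big\|\int\phi\,d(p-p')\Big\|_{\mathcal H}.$$
Suppose $k(x,x)\le1$ and $\hat p$ is the empirical measure of $m$ draws from $p$. Independence gives $\mathbb E\,\mathrm{MMD}_k^2(\hat p,p)\le1/m$. McDiarmid's inequality then gives, for $L>0$,
$$\mathbb P\Big(\mathrm{MMD}_k(\hat p,p)>\frac{1+\sqrt{2L}}{\sqrt m}\Big)\le e^{-L}. \tag{2}$$

We use kernels $k_1,k_2$ on $\mathcal X,\mathcal Y$, with feature maps $\phi_i$ and spaces $\mathcal H_i$. A plan is embedded as
$$\mathcal U_\pi=\int\phi_1(x)\otimes\phi_2(y)\,d\pi\in\mathcal H_1\otimes\mathcal H_2,$$
where the tensor product carries the Hilbert–Schmidt norm. If $c\in\mathcal H_1\otimes\mathcal H_2$, then $\int c\,d\pi=\langle c,\mathcal U_\pi\rangle$. The kernel $k_i^2$ has feature map $\phi_i\otimes\phi_i$, so its MMD is the distance between auto-covariance operators.

## 3 Methodology and Main Results

The first assumption below is in force throughout. Each theorem says which of the other two it uses.

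**Assumption 1.** The kernels are continuous, and $k_1(x,x)\le1$ and $k_2(y,y)\le1$ for all $x,y$.

**Assumption 2.** The cost is measurable and $|c|\le1$.

**Assumption 3.** The cost belongs to $\mathcal H_1\otimes\mathcal H_2$ and $\|c\|\le1$.

Assumption 3 is the hypothesis on the cost in [13], with the scale fixed. It implies Assumption 2. Errors under it are measured in units of $\|c\|$, and for a given family of costs this norm may grow with the dimension.

### 3.1 The learning formulation

Fix $q\in[1,2]$, $\Lambda\ge1$ and weights $\lambda_1,\lambda_2,\nu_1,\nu_2\in[0,\Lambda]$. Define
$$\begin{aligned}J(\pi)=\int c\,d\pi&+\lambda_1\mathrm{MMD}^q_{k_1}(\pi_1,p_s)+\lambda_2\mathrm{MMD}^q_{k_2}(\pi_2,p_t)\\&+\nu_1\mathrm{MMD}^q_{k_1^2}(\pi_1,p_s)+\nu_2\mathrm{MMD}^q_{k_2^2}(\pi_2,p_t).\end{aligned} \tag{3}$$
Let $\hat J$ be the same objective with $\hat p_s,\hat p_t$ in place of $p_s,p_t$. Let $g$ and $\hat g$ be the infima of $J$ and $\hat J$ over all plans.

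This is the Tikhonov objective of [13, Section 3.5], in which the auxiliary conditional embedding operators have been eliminated. Both $q=1$ and $q=2$ occur in [11, 13], and we treat the whole range. Section 3.5 below discusses the variants that keep those operators or estimate the cost.

### 3.2 Statistical analysis of the learning formulation

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\delta\in(0,1)$, and put $L=\log(8/\delta)$. With probability at least $1-\delta$,*
$$|\hat g-g|\le16\,\Lambda^{1/(2q)}\sqrt{\frac LN}+48\,\Lambda\Big(\frac LN\Big)^{q/2}, \tag{4}$$
*and every plan $\pi$ satisfies*
$$J(\pi)-g\le2\big(\hat J(\pi)-\hat g\big)+144\,\Lambda\Big(\frac LN\Big)^{q/2}. \tag{5}$$

The proof is in Appendix A. It expands $\hat g$ around the population solution, and the linear term is an empirical average of dual potentials. These potentials can be as large as $\Lambda^{1/q}$ in absolute value. After centering, however, dual feasibility bounds them from above by $2$. Their variance is therefore $O(\Lambda^{1/q})$, where the norm bound alone would give $O(\Lambda^{2/q})$.

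Both terms in (4) are necessary.

**Theorem 2.** *There is a universal $b>0$ with the following property. Let $q\in[1,2]$, $\Lambda\ge1$ and $m,n\ge1$, and take $\lambda_1=\lambda_2=\Lambda$ and $\nu_1=\nu_2=0$. There are finite domains, characteristic kernels and a cost, satisfying Assumptions 1 and 3, such that every estimator $T$ obeys*
$$\sup_{p_s,p_t}\mathbb P\left(|T-g|\ge b\min\Big\{1,\frac{\Lambda^{1/(2q)}}{\sqrt N}+\frac{\Lambda}{N^{q/2}}\Big\}\right)\ge\frac14.$$

The proof is in Appendix B. For $q=1$, the theorem shows that the known bound $\Lambda/\sqrt N$ is optimal. For every $q>1$, (4) improves on it.

The order of (5) is also optimal. Take $c=0$, $\lambda_1=\Lambda$, $\mathcal X=\{0,1\}$ and $k_1(x,x')=xx'$. Then $J(\pi)-g\ge\Lambda|\pi_1(1)-p_s(1)|^q$, and a Bernoulli mean cannot be estimated faster than $N^{-1/2}$.

### 3.3 Kernelization and the unregularized problem

Restrict the plan to $\sum_{ij}\alpha_{ij}\delta_{(x_i,y_j)}$. Minimizing $\hat J$ then becomes the convex program
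$$\min_{\alpha\ge0,\ \mathbf 1^\top\alpha\mathbf 1=1}\ \sum_{ij}\alpha_{ij}c(x_i,y_j)+\sum_{l=1}^2\Big(\lambda_l\|r_l\|_{G_l}^q+\nu_l\|r_l\|^q_{G_l\odot G_l}\Big). \tag{6}$$
Here $r_1=\alpha\mathbf 1-\mathbf 1/m$ and $r_2=\alpha^\top\mathbf 1-\mathbf 1/n$. The $G_l$ are the Gram matrices, $\odot$ is the entrywise product, and $\|r\|_G^2=r^\top Gr$. The program uses the cost only at the samples.

We compare such estimators directly with (1). For $t>0$, define the kernels
$$\kappa_i=\exp\big(t(k_i-1)\big),\qquad i=1,2,$$
which again satisfy Assumption 1. Call a plan $\hat\pi$ *admissible* if
$$\int c\,d\hat\pi\le\mathrm{OT}(\hat p_s,\hat p_t),\qquad\mathrm{MMD}_{\kappa_1}(\hat\pi_1,\hat p_s)\le\frac2{\sqrt N},\qquad\mathrm{MMD}_{\kappa_2}(\hat\pi_2,\hat p_t)\le\frac2{\sqrt N}.$$
The following estimators are admissible.

- **Discrete OT.** Any optimal coupling of $\hat p_s,\hat p_t$ is admissible for every $t$.
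- **The program (6)**, with the Gram matrices of $\kappa_1,\kappa_2$ and with $\lambda_1,\lambda_2\ge N^{q/2}$. Comparison with discrete OT gives the first condition, and shows that each penalty is at most $2$.
- **The full program of [13, Theorem 3]**, including its conditional operators. Use the kernels $\kappa_i^{1/2}$, assume that their Gram matrices are invertible, and take covariance tolerances $\zeta_i\le2/\sqrt N$. The covariance constraints give the last two conditions. The first holds because every empirical coupling $\alpha$ is feasible, with $\beta^\top=mG_1^{-1}\alpha$ and $\gamma=n\alpha G_2^{-1}$ in the notation used there.

**Theorem 3.** *Let Assumptions 1 and 3 hold. For $t>0$ and $\delta\in(0,1)$, put*
$$\epsilon=\frac4{\sqrt t}+\frac{2e^{t/2}\big(3+\sqrt{2\log(2/\delta)}\big)}{\sqrt N}. \tag{7}$$
*With probability at least $1-\delta$, every admissible $\hat\pi$ satisfies $|\int c\,d\hat\pi-\mathrm{OT}(p_s,p_t)|\le\epsilon$, and there is a coupling $\pi\in\Pi(p_s,p_t)$ with*
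$$\|\mathcal U_{\hat\pi}-\mathcal U_\pi\|\le\epsilon,\qquad\int c\,d\pi\le\mathrm{OT}(p_s,p_t)+2\epsilon. \tag{8}$$
*In particular, for $N\ge2$ and $t=\frac12\log N$,*
$$\epsilon=\frac{4\sqrt2}{\sqrt{\log N}}+\frac{2\big(3+\sqrt{2\log(2/\delta)}\big)}{N^{1/4}}.$$

The proof is in Appendix C. It adds isotropic Gaussian noise to the features and couples the noisy versions. The norm of this noise grows with the dimension. By Bessel's inequality, its cross-covariance with a bounded feature vector does not.

No regularization bias remains in Theorem 3. The rate is slow, but it cannot be improved even for the Gaussian kernel and the squared Euclidean cost.

**Theorem 4.** *Let $d=\lceil8\log(2N^2)\rceil$, and let $\mathcal X=\mathcal Y$ be the unit sphere of $\mathbb R^d$. Take*
$$k_i(x,x')=e^{-\|x-x'\|^2/2},\qquad c(x,y)=\frac{\|x-y\|^2-2}{2e\sqrt d}.$$
*Assumptions 1 and 3 hold, and:*

*(a) Every estimator $T$ satisfies $\displaystyle\sup_{p_s,p_t}\mathbb P\Big(|T-\mathrm{OT}(p_s,p_t)|\ge\frac1{4e\sqrt d}\Big)\ge\frac14$.*

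*(b) Let $m=n$ and let both marginals be uniform. With probability at least $1/2$, the value of (6) is at least $g+1/(2e\sqrt d)$, whatever the weights.*

The proof is in Appendix D. Any estimator that satisfies (8) gives the transport cost to within $3\epsilon$. By Theorems 3 and 4(a), the worst-case sample size needed for (8), at any fixed confidence above $3/4$, is therefore
$$N=\exp\big(\Theta(\epsilon^{-2})\big)\qquad(\epsilon\to0).$$

Part (b) explains why Theorem 1 optimizes over all plans. An $O(N^{-1/2})$ bound between the value of (6) and $g$ must have a constant that depends on the instance.

### 3.4 An out-of-sample transport estimator

Let $\hat\pi=\sum_{ij}\alpha_{ij}\delta_{(x_i,y_j)}$ be admissible. To transport a new point $x$, draw a centered Gaussian vector $\omega\in\mathbb R^m$ with covariance $(k_1(x_i,x_l))_{i,l}$, and set
$$s_i=\exp\Big(t\,k_1(x_i,x)-\frac t2k_1(x_i,x_i)+\sqrt t\,\omega_i\Big).$$
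Choose the index $j$ with probability proportional to $\sum_i\alpha_{ij}s_i$, and send $x$ to $y_j$. Given the data, let $\tilde\pi$ be the joint law of input and output when $x\sim p_s$. Its first marginal is exactly $p_s$, although the rule does not use $p_s$.

**Theorem 5.** *On the event of Theorem 3, $\|\mathcal U_{\tilde\pi}-\mathcal U_{\hat\pi}\|\le\epsilon/2$. Hence $\mathcal U_{\tilde\pi}$ is within $3\epsilon/2$ of the embedding of the coupling in (8), and $|\int c\,d\tilde\pi-\mathrm{OT}(p_s,p_t)|\le3\epsilon/2$.*

The proof is in Appendix C. The guarantee concerns the randomized rule, and we make no claim about $L^2$ convergence of its barycentric projection.

### 3.5 Some special cases and variants

**Estimated costs.** In [13], $c$ is replaced by its projection $\hat c$ onto the span of the vectors $\phi_1(x_i)\otimes\phi_2(y_j)$. This changes $\hat J$ uniformly by at most $\|\hat c-c\|$. It therefore adds $\|\hat c-c\|$ to (4) and $4\|\hat c-c\|$ to (5).

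The approximation bound invoked in [13] needs a representation $c=\int w\,\phi_1\otimes\phi_2\,d(p_s\otimes p_t)$. If this holds with $w\in L^2(p_s\otimes p_t)$, then
$$\mathbb E\|\hat c-c\|^2\le(1/m+1/n)\|w\|_{L^2}^2.$$
To see this, compare $\hat c$ with the unbiased average $\frac1{mn}\sum_{ij}w(x_i,y_j)\phi_1(x_i)\otimes\phi_2(y_j)$. Two of its terms are independent unless they share an index, and the fraction of such pairs is at most $1/m+1/n$. The extra error is thus of order $N^{-1/2}$ and does not involve $\Lambda$.

**Conditional operators.** The general formulation in [13] has six residuals, four of which involve conditional embedding operators. Suppose these operators have norm at most $R$, as in the proof given there. By (2), with probability at least $1-\delta$, sampling moves each residual by at most $(1+R)\sqrt{6L/N}$. Minkowski's inequality then shows that the optimal values $g',\hat g'$ of that formulation, with known cost, satisfy
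$$\big|(1+\hat g')^{1/q}-(1+g')^{1/q}\big|\le(6\Lambda)^{1/q}(1+R)\sqrt{6L/N}.$$
At $q=1$ this is the bound of [13]. We claim the sharp rate (4) only for (3).

**Subspace robust distances.** For measures on a separable Hilbert space, the distance of Paty and Cuturi [15] is
$$S_k^2(\mu,\mu')=\inf_{\pi\in\Pi(\mu,\mu')}\sup_Q\int\|Q(x-x')\|^2d\pi,$$
where $Q$ ranges over orthogonal projections of rank $k$. Let $r>2$ and let $\mu_n$ be the empirical measure of $n\ge3$ draws from $\mu$. Vasan [17, Theorem 1.1] considered the supremum of $\mathbb ES_k^2(\mu,\mu_n)$ over measures with $\int\|x\|^rd\mu\le1$ in infinite dimension. Up to constants, it is at least $\min(k,\log n)/\log n$ and at most $\log\log n$ times this. The lower bound is the true order.

**Theorem 6.** *If $r>2$, $\int\|x\|^rd\mu\le1$ and $n\ge3$, then $\mathbb ES_k^2(\mu,\mu_n)\le C_r\min(k,\log n)/\log n$, where $C_r$ depends only on $r$.*

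The proof is in Appendix E.

## 4 Related Work

The closest works are [13] and [11]. The latter allows plans of arbitrary mass, and proves duality, metric properties and $O(N^{-1/2})$ rates, including for powers of the MMD. It also states an $O((\lambda_1+\lambda_2)/\sqrt N)$ bound for a sample-supported estimator. That result assumes an absolutely continuous optimal plan, and the constant in its proof depends on the density of that plan. Our constants do not depend on the marginals or on the optimal plan.

For entropic OT, parametric rates at fixed regularization were proved in [4], and dimension-free rates in [16]. General convex regularizers are treated in [6]. Leung, Okada and Wong [9] find the joint minimax rate in the sample size and the entropic parameter, in fixed dimension and up to logarithmic factors. Theorems 1 and 2 answer the corresponding dimension-free question for MMD penalties. Kernel sum-of-squares estimators [12] achieve dimension-free exponents under smoothness assumptions, with constants that may be exponential in the dimension.

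The closest result to Theorem 3 is Vasan's [17], which is proved by spectral truncation. Applied to the distributions of the features, it would give the discrete OT case of Theorem 3 in expectation, with an extra factor $\sqrt{\log\log N}$. The choice $d\asymp\log N$ in Theorem 4 also appears there, in a lower bound for the empirical measure. An inverse square root of a logarithm likewise governs the covariance loss problem of [3], for which the optimal bound is in [8].

Several of our tools come from elsewhere. The variance inequality in Appendix A is that of Bhatia and Davis [2]. Codes of large dual distance are a standard source of lower bounds in property testing [1]. Gaussian smoothing of empirical measures is studied in [5], and the second-moment identity for Gaussian mixtures is classical [7]. Lower bounds for OT by testing against randomly chosen alternatives appear in [14].

## 5 Conclusions

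The regularized and unregularized problems both admit dimension-free estimation, but at very different rates. With squared MMD penalties and a known cost, an excess risk of $\epsilon$ takes $O(\Lambda/\epsilon)$ samples. Recovering an $\epsilon$-optimal coupling of the true marginals takes $\exp(\Theta(\epsilon^{-2}))$ samples in the worst case.

The kernels in Theorem 2 are built for the lower bound. The exact dependence on $\Lambda$ for a prescribed kernel, such as the Gaussian, is left open.

## Appendix A: Proof of Theorem 1

Let
$$\psi(x,y)=\big(\phi_1(x),\ \phi_1(x)^{\otimes2},\ \phi_2(y),\ \phi_2(y)^{\otimes2}\big),$$
with values in the Hilbert direct sum $\mathcal K$ of the four spaces. Each block has norm at most $1$. Put $(w_1,\dots,w_4)=(\lambda_1,\nu_1,\lambda_2,\nu_2)$ and $\Omega(u)=\sum_jw_j\|u_j\|^q$. Define
$$\theta=\int\psi\,d(p_s\otimes p_t),\qquad\xi=\int\psi\,d(\hat p_s\otimes\hat p_t)-\theta,\qquad(a_\pi,u_\pi)=\int(c,\psi)\,d\pi.$$
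Then $J(\pi)=a_\pi+\Omega(\theta-u_\pi)$ and $\hat J(\pi)=a_\pi+\Omega(\theta+\xi-u_\pi)$.

The closure $S$ of $\{(a_\pi,u_\pi)\}$ in $\mathbb R\times\mathcal K$ is bounded and convex, hence weakly compact. Passing to $S$ changes neither infimum. The continuous convex function $a+\Omega(\theta-u)$ attains its minimum $g$ at some $(a^*,u^*)\in S$. Put $z=\theta-u^*$. The first-order optimality condition provides a subgradient $f\in\partial\Omega(z)$ with
$$D(\pi):=a_\pi-a^*-\langle f,u_\pi-u^*\rangle\ge0\quad\text{for every plan }\pi. \tag{9}$$
The vector $f$ does not depend on the samples.

**Claim 1.** *We have $0\le\hat g-g-\langle f,\xi\rangle\le2\Omega(\xi)$. Every plan satisfies $J(\pi)-g\le2(\hat J(\pi)-\hat g)+6\Omega(\xi)$.*

*Proof.* The parallelogram law, with the concavity and subadditivity of $s\mapsto s^{q/2}$, gives
$$\|u+v\|^q+\|u-v\|^q\le2(\|u\|^2+\|v\|^2)^{q/2}\le2\|u\|^q+2\|v\|^q.$$
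So the nonnegative remainder $R(v)=\Omega(z+v)-\Omega(z)-\langle f,v\rangle$ satisfies
$$R(v+\xi)+R(v-\xi)\le2R(v)+2\Omega(\xi). \tag{10}$$
With $v_\pi=u^*-u_\pi$, direct substitution gives
$$J(\pi)-g=D(\pi)+R(v_\pi),\qquad\hat J(\pi)-g-\langle f,\xi\rangle=D(\pi)+R(v_\pi+\xi).$$
The last expression is nonnegative, and it tends to $R(\xi)$ as $(a_\pi,u_\pi)\to(a^*,u^*)$. By (10) at $v=0$, we have $R(\xi)\le2\Omega(\xi)$. This proves the first assertion.

By (10) at $v=v_\pi+\xi$, we have $R(v_\pi)\le2R(v_\pi+\xi)+2\Omega(\xi)$. Therefore
$$J(\pi)-g\le2\big(\hat J(\pi)-g-\langle f,\xi\rangle\big)+2\Omega(\xi),$$
and the second assertion follows from the first. ∎

Write $\langle f,\psi(x,y)-\theta\rangle=F_1(x)+F_2(y)$, where $F_1$ collects the first two blocks and $F_2$ the last two. These functions have mean zero under $p_s$ and $p_t$, respectively.

**Claim 2.** *We have $|F_i|\le12\Lambda^{1/q}$ and $\mathbb EF_i^2\le24\Lambda^{1/q}$.*

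*Proof.* The product coupling gives $g\le1$. Since $a^*\ge-1$, we get $\Omega(z)\le2$. With the convention $0^0=1$,
$$\|f_j\|\le qw_j\|z_j\|^{q-1}\le q\,2^{1-1/q}\Lambda^{1/q}\le3\Lambda^{1/q}.$$
Hence $|F_i|\le M:=12\Lambda^{1/q}$.

The subgradient inequality at $0$ gives $\langle f,z\rangle\ge\Omega(z)\ge0$. Applying (9) to a point mass gives
$$F_1(x)+F_2(y)\le c(x,y)-a^*-\langle f,z\rangle\le2.$$
Integrating out either variable shows that $F_i\le2$ everywhere. Thus $\mathbb E[(2-F_i)(F_i+M)]\ge0$, which says that $\mathbb EF_i^2\le2M$. ∎

Now put $s=\sqrt{\Lambda^{1/q}L/N}$. We have $\langle f,\xi\rangle=\frac1m\sum_iF_1(x_i)+\frac1n\sum_jF_2(y_j)$. Apply Bernstein's inequality to each average. Outside an event of probability $4e^{-L}$,
$$|\langle f,\xi\rangle|\le2\big(\sqrt{48}\,s+8s^2\big)\le14s+16s^2.$$
Since $L\ge1$, (2) shows that all four blocks satisfy $\|\xi_j\|^2\le6L/N$ outside a further event of probability $4e^{-L}$. In that case $\Omega(\xi)\le24\Lambda(L/N)^{q/2}$.

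Claim 1 now gives (5), and it gives (4) when $s\le1/8$. When $s>1/8$, (4) holds because $g,\hat g\in[-1,1]$. ∎

## Appendix B: Proof of Theorem 2

We use Le Cam's argument in the following form.

**Claim 3.** *Suppose a functional is at most $a$ almost surely under one prior, and at least $a+2\gamma$ under another. Suppose the two mixture laws of the data are within $1/2$ in total variation. Then every estimator errs by at least $\gamma$, with probability at least $1/4$, on some instance.*

*Proof.* Threshold the estimator at $a+\gamma$. The two error probabilities of this test sum to at least $1/2$. ∎

**Reduction to one marginal.** By symmetry, assume $m=N$. Let $\mathcal Z$ be a finite subset of a Euclidean unit ball, and let $h:\mathcal Z\to[0,1]$. Set $\mathcal X=\mathcal Z\times\{\pm1\}$ and $\mathcal Y=\{\pm1\}$. Define the feature maps and cost by
$$\phi_1(z,\sigma)=\frac{(z,\ \sigma(1-h(z)))}{\sqrt2},\qquad\phi_2(y)=y,\qquad c((z,\sigma),y)=-\frac{\sigma y\,(1-h(z))}{\sqrt2}.$$
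Assumption 1 holds. So does Assumption 3, because $-c$ is one coordinate of $\phi_1\otimes\phi_2$.

Let $p_t$ be uniform, and let $p_s$ be the product of a law $p$ on $\mathcal Z$ with a uniform sign. The data then carry the same information as $N$ draws from $p$. Write $\bar p$ for the mean of $p$. A plan whose $z$-marginal is $\rho$ satisfies
$$J(\pi)\ge\frac{\int h\,d\rho-1}{\sqrt2}+2^{-q/2}\Lambda\|\bar\rho-\bar p\|^q.$$
Equality holds when $\sigma=y$ is uniform and independent of $z$. With $\beta=2^{(1-q)/2}\ge2/3$, it follows that
$$\sqrt2\,g+1=V(p):=\min_\rho\Big\{\int h\,d\rho+\beta\Lambda\|\bar\rho-\bar p\|^q\Big\}.$$

**The first term.** Let $r=\Lambda^{-1/q}$, $\mathcal Z=\{-1,0,r\}$ and $h(z)=\mathbf 1\{z=r\}$. Then $V(p)=G(\bar p)$, where
$$G(v)=\min_{-1\le u\le r}\Big\{\frac{\max(u,0)}r+\beta\Big|\frac{u-v}r\Big|^q\Big\}.$$
The function $G$ is convex and $G(0)=0$. Splitting at $u=r/4$ gives $G(r/2)\ge\min(1/4,\beta/16)\ge1/24$. So every chord of $G$ over $[r/2,r]$ has slope at least $1/(12r)$.

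Consider the laws $(1-s)\delta_r+s\delta_{-1}$ at
$$s_0=\frac r4,\qquad s_1=s_0-\Delta,\qquad\Delta=\frac14\min\big\{r,\sqrt{r/N}\big\}.$$
Their means lie in $[r/2,r]$ and differ by at least $\Delta$. Their values of $V$ therefore differ by at least
$$\frac{\Delta}{12r}=\frac1{48}\min\big\{1,\Lambda^{1/(2q)}N^{-1/2}\big\}. \tag{11}$$
The Kullback–Leibler divergence of the second law from the first is at most $\Delta^2/(s_0(1-s_0))\le1/(3N)$. By Pinsker's inequality, the laws of the samples are within $1/\sqrt6<1/2$ in total variation.

**The second term.** Let $d=64N$. There is an $8N\times d$ matrix over $\mathbb F_2$ in which every $N$ columns are linearly independent. Indeed, a uniformly random matrix annihilates a given nonzero vector with probability $2^{-8N}$, and at most $(64e)^N<2^{8N}$ vectors have weight at most $N$.

Write the row space of this matrix as a multiplicative subgroup $A\subset\{\pm1\}^d$. Then $|A|\le2^{8N}$. Any $N$ coordinates of a uniform element of $A$, or of a coset of $A$, are independent uniform signs.

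For fixed $v$ and uniform $w\in\{\pm1\}^d$, Hoeffding's inequality gives $\mathbb P(\langle w,v\rangle>d/2)\le e^{-8N}$. By a union bound, some $w_0$ has $\langle w_0,v\rangle\le d/2$ for all $v\in A$. Since $A$ is a group, the coset $A'=w_0A$ satisfies
$$\langle w,v\rangle\le d/2\qquad(w\in A',\ v\in A). \tag{12}$$

With $\mathbf e_i$ the standard basis, take
$$\mathcal Z=\{\pm\mathbf e_i:i\le d\}\cup\{v/d:v\in A\}.$$
Let $h=1$ on the first set and $h=0$ on the second. Let $p_w$ be uniform on $\{w_i\mathbf e_i:i\le d\}$, so that $\bar p_w=w/d$.

If $w\in A$, the choice $\rho=\delta_{w/d}$ gives $V(p_w)=0$. Now let $w\in A'$, and let $\rho$ have $a=\int h\,d\rho\le1/2$. By (12),
$$\langle w,\bar\rho\rangle\le a+(1-a)/2\le3/4,\qquad\text{while}\qquad\langle w,\bar p_w\rangle=1.$$
Hence $\|\bar\rho-\bar p_w\|\ge1/(4\sqrt d)$, and
$$V(p_w)\ge\min\Big\{\frac12,\frac{\beta\Lambda}{(32\sqrt N)^q}\Big\}\ge\frac1{1536}\min\{1,\Lambda N^{-q/2}\}. \tag{13}$$
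A sample of size $N$ from $p_w$ reveals at most $N$ coordinates of $w$, at positions independent of $w$. The uniform priors on $A$ and $A'$ therefore give exactly the same law for the data.

**Conclusion.** Use the construction with the larger of the gaps (11) and (13). The kernel $k_2$ is characteristic on $\{\pm1\}$. To make $k_1$ characteristic, replace it by $(1-\eta)k_1+\eta\mathbf 1\{x=x'\}$ and replace $c$ by $\sqrt{1-\eta}\,c$. Assumptions 1 and 3 still hold. As $\eta\downarrow0$, the objectives converge uniformly over plans and marginals, so a small $\eta>0$ preserves half of the gap. Claim 3 completes the proof. ∎

## Appendix C: Proofs of Theorems 3 and 5

Let $p,p'$ be laws on $\mathcal X$, and let $P$ be a finite-rank orthogonal projection on $\mathcal H_1$. Put
$$\tau=\tfrac12e^{t/2}\,\mathrm{MMD}_{\kappa_1}(p,p'),\qquad\eta_P=\int\|(I-P)\phi_1\|\,d(p+p').$$
The space $\mathcal H_1$ is separable, and $\eta_P\to0$ as $P$ increases to the identity.

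Let $X\sim p$ and $X'\sim p'$. Let $Z,Z'$ be standard Gaussian vectors in the range of $P$, with $Z$ independent of $X$ and $Z'$ independent of $X'$. Define
$$W=\sqrt t\,P\phi_1(X)+Z,\qquad W'=\sqrt t\,P\phi_1(X')+Z'.$$

**Claim 4.** *(a) The laws of $W$ and $W'$ are within $\tau$ in total variation.*

*(b) Suppose these variables are defined on one probability space, together with $\mathcal Y$-valued variables $Y,Y'$. If $E=\{W=W',\,Y=Y'\}$ has probability at least $1-\tau$, then*
$$\big\|\mathbb E[\phi_1(X)\otimes\phi_2(Y)-\phi_1(X')\otimes\phi_2(Y')]\big\|\le\frac2{\sqrt t}+2\tau+\eta_P.$$

*Proof.* (a) Given $X=x$, the density of $W$ with respect to the standard Gaussian law is
$$\ell_x(w)=\exp\Big(\sqrt t\,\langle P\phi_1(x),w\rangle-\frac t2\|P\phi_1(x)\|^2\Big).$$
Gaussian integration gives $\mathbb E[\ell_x(Z)\ell_{x'}(Z)]=\exp(t\langle P\phi_1(x),P\phi_1(x')\rangle)$. For any finite signed measure $\rho$, the Cauchy–Schwarz inequality and the exponential series give
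$$\Big(\mathbb E\Big|\int\ell_x(Z)\,d\rho(x)\Big|\Big)^2\le\sum_{j\ge0}\frac{t^j}{j!}\Big\|P^{\otimes j}\int\phi_1^{\otimes j}d\rho\Big\|^2\le\iint e^{tk_1}\,d\rho\,d\rho. \tag{14}$$
For $\rho=p-p'$, the left side is four times the squared total variation distance, and the right side is $4\tau^2$.

(b) The complement of $E$ contributes at most $2\tau$. On $E$, the integrand equals
$$\Big(\frac{Z'-Z}{\sqrt t}+(I-P)(\phi_1(X)-\phi_1(X'))\Big)\otimes\phi_2(Y).$$
The second summand contributes at most $\eta_P$. For the first, put $V=\mathbf 1_E\,\phi_2(Y)$ and take coordinates in orthonormal bases. The coordinates $Z_a$ are orthonormal in $L^2$, so Bessel's inequality gives
$$\|\mathbb E[Z\otimes V]\|^2=\sum_b\sum_a(\mathbb EZ_aV_b)^2\le\sum_b\mathbb EV_b^2\le1.$$
This needs no independence between $Z$ and $V$, and the same bound holds for $Z'$. ∎

**Claim 5.** *For every plan $\pi$ with $\pi_1=p$, there is $\pi'\in\Pi(p',\pi_2)$ with*
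$$\|\mathcal U_\pi-\mathcal U_{\pi'}\|\le\frac2{\sqrt t}+e^{t/2}\,\mathrm{MMD}_{\kappa_1}(p,p').$$
*The analogous statement holds for the second marginal.*

*Proof.* Take $(X,Y)\sim\pi$ independent of $Z$. Couple $W$ and $W'$ maximally. Attach $(X,Y,Z)$ and $(X',Z')$ through their conditional laws given $W$ and $W'$. Claim 4 with $Y'=Y$ shows that the law of $(X',Y)$ satisfies the required bound up to $\eta_P$.

The set $\Pi(p',\pi_2)$ is weakly compact. The map $\pi\mapsto\mathcal U_\pi$ is continuous from the weak topology to the norm topology, because $k_1k_2$ is bounded and continuous. Let $P$ increase to the identity and take a limit point. ∎

*Proof of Theorem 3.* By (2), with probability at least $1-\delta$,
$$\max\big\{\mathrm{MMD}_{\kappa_1}(\hat p_s,p_s),\ \mathrm{MMD}_{\kappa_2}(\hat p_t,p_t)\big\}\le\frac{1+\sqrt{2\log(2/\delta)}}{\sqrt N}.$$
On this event, each marginal of an admissible $\hat\pi$ is within $(3+\sqrt{2\log(2/\delta)})/\sqrt N$ of the true marginal in the corresponding MMD. Two applications of Claim 5 give $\pi\in\Pi(p_s,p_t)$ with $\|\mathcal U_{\hat\pi}-\mathcal U_\pi\|\le\epsilon$.

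In the same way, an optimal coupling of $p_s,p_t$ is within $\epsilon$, in embedding norm, of a coupling of $\hat p_s,\hat p_t$. Since $\|c\|\le1$,
$$\mathrm{OT}(p_s,p_t)-\epsilon\le\int c\,d\pi-\epsilon\le\int c\,d\hat\pi\le\mathrm{OT}(\hat p_s,\hat p_t)\le\mathrm{OT}(p_s,p_t)+\epsilon.$$
This chain contains the remaining assertions. ∎

*Proof of Theorem 5.* Condition on the data. Take $p=\hat\pi_1$ and $p'=p_s$, and let the range of $P$ contain every $\phi_1(x_i)$. Draw $(i,j)$ with law $\alpha$, independently of $Z$, and set $(X,Y)=(x_i,y_j)$. By Bayes' rule, the conditional probability of $j$ given $W=w$ is proportional to $\sum_i\alpha_{ij}\ell_{x_i}(w)$.

Generate $Y'$ from $W'$ by this same conditional law. Given $X'=x$, we have $\ell_{x_i}(W')=s_i$ with $\omega_i=\langle\phi_1(x_i),Z'\rangle$. Thus $(X',Y')\sim\tilde\pi$ for every such $P$.

The pairs $(W,Y)$ and $(W',Y')$ use the same conditional law, so they are within $\tau$ in total variation. Couple them maximally and attach the other variables as before. Apply Claim 4(b) and let $P$ increase to the identity. This gives $\|\mathcal U_{\tilde\pi}-\mathcal U_{\hat\pi}\|\le2/\sqrt t+2\tau\le\epsilon/2$. ∎

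## Appendix D: Proof of Theorem 4

On the sphere, the Gaussian kernel has the feature map $e^{-1/2}(x^{\otimes j}/\sqrt{j!})_{j\ge0}$. One block of $\phi_1(x)\otimes\phi_2(y)$ is therefore $e^{-1}x\otimes y$. We have
$$c(x,y)=-\frac{\langle x,y\rangle}{e\sqrt d}=\Big\langle-\frac{I_d}{\sqrt d},\ e^{-1}x\otimes y\Big\rangle,$$
so $\|c\|\le1$.

Let $U$ be the uniform law on the sphere, let $Y\sim U$, and let $v$ be a unit vector. The odd moments of $\langle v,Y\rangle$ vanish, and
$$\mathbb E\langle v,Y\rangle^{2j}=\frac{(2j-1)!!}{d(d+2)\cdots(d+2j-2)}\le\frac{(2j-1)!!}{d^j}.$$
Hence
$$\mathbb Ee^{a\langle v,Y\rangle}\le e^{a^2/(2d)}\qquad(a\in\mathbb R). \tag{15}$$

(a) Assume $m=N$ by symmetry, and fix $p_t=U$. The identity coupling gives $\mathrm{OT}(U,U)=-1/(e\sqrt d)$. If $p$ is supported on $K=2N^2$ points $v_1,\dots,v_K$, then (15) gives
$$\mathbb E\max_{l\le K}\langle v_l,Y\rangle\le\sqrt{2\log K/d}\le\tfrac12.$$
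Thus $\mathrm{OT}(p,U)\ge-1/(2e\sqrt d)$.

Under the first prior, let $p_s=U$. Under the second, let $p_s=\frac1K\sum_l\delta_{v_l}$, with the $v_l$ independent and uniform. In the second case, the $N$ observations use distinct indices $l$ with probability at least $1-\binom N2/K\ge3/4$. Conditionally on this, their law is $U^{\otimes N}$. The two laws of the data are therefore within $1/4$ in total variation, and Claim 3 applies.

(b) By (15) and a union bound,
$$\mathbb P\Big(\max_{ij}\langle x_i,y_j\rangle>\tfrac12\Big)\le N^2e^{-d/8}\le\tfrac12.$$
Outside this event, the value of (6) is at least $-1/(2e\sqrt d)$, since the penalties are nonnegative. On the other hand, $g\le\mathrm{OT}(U,U)=-1/(e\sqrt d)$. ∎

## Appendix E: Proof of Theorem 6

We have $S_k^2\le kS_1^2$, and the independent coupling gives $\mathbb ES_k^2(\mu,\mu_n)\le2$. It therefore suffices to treat $k=1$.

Let $B(x)$ be the least element of $\{1,2,4,\dots\}$ that is at least $\|x\|$. Then $\int B^2d\mu\le5$ and $\mu(B=b)\le(2/b)^r$. Condition on the sample, and take $X\sim\mu$ and $X'\sim\mu_n$. With $P,Z,Z'$ as in Appendix C, consider
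$$\Big(B(X),\ \frac{\sqrt t\,PX}{B(X)}+Z\Big)\quad\text{and}\quad\Big(B(X'),\ \frac{\sqrt t\,PX'}{B(X')}+Z'\Big).$$
Let $\rho_b$ be the restriction of $\mu-\mu_n$ to $\{B=b\}$. Apply (14) to each $\rho_b$ with the feature map $x/b$. The two laws are then within
$$\tau=\frac12\sum_b\Big(\iint e^{t\langle x,x'\rangle/b^2}d\rho_b\,d\rho_b\Big)^{1/2}$$
in total variation. Each double integral is the squared norm of a centered empirical mean, and its expectation is at most $e^t\mu(B=b)/n$. Hence $\mathbb E\tau\le C_r\sqrt{e^t/n}$.

Couple the two displayed variables maximally. Where they agree,
$$P(X-X')=t^{-1/2}\big(B(X')Z'-B(X)Z\big).$$
For a unit vector $a$, independence of $X$ and $Z$ gives $\mathbb E\langle a,B(X)Z\rangle^2\le\int B^2d\mu$, and likewise for $X',Z'$ with $\mu_n$. Where they disagree, apply Hölder's inequality to $\|X-X'\|^2$. The component $(I-P)(X-X')$ tends to zero in $L^2$, uniformly over couplings, as $P$ increases to the identity. We obtain
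$$S_1^2(\mu,\mu_n)\le\frac2t\int B^2d(\mu+\mu_n)+4\Big(\int\|x\|^rd(\mu+\mu_n)\Big)^{2/r}\tau^{1-2/r}.$$
Take expectations over the sample, apply Hölder's inequality again, and set $t=\frac12\log n$. This gives
$$\mathbb ES_1^2(\mu,\mu_n)\le\frac{40}{\log n}+C_r\,n^{-(1-2/r)/4}\le\frac{C_r'}{\log n}.\qquad∎$$
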